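# A spectral grouping penalty for sparse autoregressions: near-optimal prediction on the closed ℓ₁ ball, with any number of unit roots

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- We construct a convex penalty that groups the lags of an autoregression according to the level sets of its spectrum. With $n$ observations, $p\le n/(\log n)^7$ lags and $s\ge1$ non-zero coefficients, the estimator runs in polynomial time and has squared prediction error at most $s(\log n)^C/n$, with probability tending to one. The bound is uniform over $\sum_j|\phi_j|\le1$, where neither the number of unit roots nor the condition number of the design is bounded. A fixed number of seasonal or cyclical factors and a well-conditioned factor may be added. The errors are martingale differences with bounded fourth moments and conditional variances bounded below. The process starts from rest, or has memory not much longer than the sample. In contrast, for $p\to\infty$ with $p=o(\sqrt n)$, the adaptive elastic net with least squares initial estimators and fixed exponents loses a power of $p$ on this class, whatever its penalty levels.

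**Key-Words:**

- *Adaptive elastic net; conditional heteroscedasticity; grouping effect; nuclear norm; oracle inequality; unit roots.*

**AMS Subject Classification:**

- 62J07, 62M10.

## 1. INTRODUCTION

The regressors of an autoregression are lags of one series, and persistence makes them nearly collinear. For this reason Liao and Wang [12] replaced the Lasso penalty in the reweighted algorithm of [20] by the elastic net of [21], whose ridge term treats correlated variables as a group. Their simulations use coefficients with $\sum_j|\phi_j|=0.95$. Their theorem, however, assumes that the Gram matrix of the relevant variables is well conditioned. Two questions remain. Does the ridge term preserve the sparse prediction rate $s/n$ as $\sum_j|\phi_j|$ approaches one? If not, does any computable penalty preserve it?

The Lasso bounds of [2], [13] and [17] depend on spectral or mixing constants that deteriorate near a unit root. The aggregation bound of [1] also requires mixing. Selection consistency with a fixed unit-root factor and $o(\sqrt n)$ lags is proved in [9], under lower bounds on the non-zero coefficients. Without such lower bounds, selecting the large coefficients is not enough. For a random walk, moving a coefficient of size $n^{-1/2}$ from lag 1 to lag $p$ changes the forecast by about $p/n$ in mean square, which is the whole error of least squares.

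For arbitrary designs there are computational obstacles to fast sparse rates [18]. Positive results cover dependency graphs of small treewidth [10], covariances with few outlying eigenvalues [11], and random supports [5]. These conditions fail for simple autoregressions. The polynomial $1-\rho z^k$, with $\rho$ near one and $p=2k$, produces $k$ spectral peaks and $k$ outlying eigenvalues. The dependency graph of $1-\rho(z+z^k)/2$, with $p=k^2$, contains a large grid.

In this paper we answer both questions. One convex program attains the rate $s/n$, up to logarithmic factors, on the whole ball $\sum_j|\phi_j|\le1$. Under the conditions on the errors and the starting values in Assumption (A) below, the order $p$ may be nearly proportional to $n$. We need no eigenvalue, mixing or minimal-signal condition, and no bound on the number of spectral peaks. To our knowledge, no such guarantee was available for a polynomial-time estimator. We also show that the elastic net can have error at least of order $\sqrt p/n$ when $s=2$ and $p=o(\sqrt n)$. Adaptive weights based on least squares still leave a power of $p$.

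The main observation is that the frequencies where the spectrum is large form a set that is nearly closed under alternating sums. This allows the Fourier transform of a sparse coefficient vector to be arranged in low-rank matrices whose entries are all well determined by the data.

Several ingredients are borrowed. Low-rank matrices built from sums of exponentials are standard in spectral estimation [6], and such sums can be denoised on an interval without frequency separation [15]. A nuclear norm was proposed as an alternative to the elastic net in [7]. We also use Capon's spectral estimator [4], a pigeonhole argument for sumsets familiar from additive combinatorics [16], and the nuclear norm argument of [14]. Failures of the Lasso for random walk covariates, and of separable penalties for specially constructed designs, appear in [10] and [19].

Section 2 gives the algorithm and its oracle inequality. Section 3 compares it with the adaptive elastic net. The proofs are in the Appendix.

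Throughout, $B$ is the backshift operator, and a vector $\beta=(\beta_1,\beta_2,\ldots)$ is identified with the polynomial $\sum_j\beta_jz^j$. For a polynomial or power series, $\|\cdot\|_2$ is the Euclidean norm of the coefficients and $\|\cdot\|_0$ counts the non-zero ones. For $x\in\mathbb Z_n=\mathbb Z/n\mathbb Z$, we write $\beta[x]=\beta(e^{2\pi ix/n})$ and denote by $|x|$ the cyclic distance to zero. The nuclear and Frobenius norms are $\|\cdot\|_*$ and $\|\cdot\|_F$. The constant $C$ may change from line to line.

## 2. THE SPECTRAL GROUPING ALGORITHM

We observe $Y_1,\ldots,Y_n$ from the real-valued model

$$Y_t=\sum_{j=1}^p\phi_jY_{t-j}+\varepsilon_t,\qquad t>-n_0. \tag{2.1}$$

Put $a(z)=1-\phi(z)$, $1/a(z)=\sum_{k\ge0}\psi_kz^k$ and $s=\|\phi\|_0$. Either $0\le n_0<\infty$ and $Y_t=0$ for $t\le-n_0$, or $n_0=\infty$ and $Y_t=\sum_k\psi_k\varepsilon_{t-k}$. The model may depend on $n$.

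Fix an integer $m\ge p$, let $\ell=n/m$, and let $\mathcal P$ be the complex span of $z,\ldots,z^m$. For $\beta\in\mathcal P$, define

$$\|\beta\|_n^2=\frac1n\sum_{t=m+1}^n|\beta(B)Y_t|^2 .$$

Thus $\|\beta-\phi\|_n^2$ is the prediction error of $\beta$. For $A\subset\mathbb Z_n$, let $jA$ be the set of sums of $j$ elements of $A$, with repetitions allowed and $0A=\{0\}$.

The algorithm also takes an integer $d\ge0$, which bounds the number of extra factors in (A2) below. For the ball $\sum_j|\phi_j|\le1$ one takes $d=0$.

**The spectral grouping algorithm:**

1. Compute the spectral estimate
$$\hat f(x)=m\,\min\{\|\beta\|_n^2:\ \beta\in\mathcal P,\ \beta[x]=1\},\qquad x\in\mathbb Z_n .$$
If it vanishes somewhere, return zero. A *level* is a number $\nu=2^i$, $i\in\mathbb Z$, with $\frac12\min\hat f<\nu\le\max\hat f$.

2. For each $(k_i,\omega_i)_{i\le d}\in\mathbb Z_n^{2d}$, partition $\mathbb Z_n$ into cells according to the $d$ values $\lfloor\log_2(1+|k_ix-\omega_i|)\rfloor$. When $d=0$, there is one partition, with the single cell $\mathbb Z_n$.

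3. For each cell $Q$ and level $\nu$ such that $A=\{x\in Q:\hat f(x)\ge\nu\}$ is non-empty, find the least $j\ge0$ with $|(j+1)A|\le2|jA|$. Put
$$U=(j+1)A,\qquad V=jA,\qquad T(\beta)=\big(\beta[x-y]\big)_{x\in U,\,y\in V}.$$
We call $(Q,\nu)$ a *block*. The objects $A,U,V,T$ depend on the block.

4. Retain a partition that minimises
$$\kappa=\max_{\text{blocks}}\ \max_{x\in U-V}\ \nu/\hat f(x).$$

5. Summing over the blocks of that partition, set
$$\Omega(\beta)=\sum_{\text{blocks}}\sqrt{\frac{\nu}{n|V|}}\ \|T(\beta)\|_* .$$
Return any $\hat\phi\in\mathbb R^p$ at which
$$\frac1n\sum_{t=m+1}^n\big(Y_t-\beta(B)Y_t\big)^2+\lambda\,\Omega(\beta) \tag{2.2}$$
is within $\lambda^2$ of its minimum over $\mathbb R^p$.

Two cases explain the penalty. If $A=\mathbb Z_n$, the block contributes the Lasso penalty $\sqrt\nu\sum_j|\beta_j|$. If $A$ is the subgroup of seasonal frequencies of a period $k$ dividing $n$, it contributes a multiple of
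$$\sum_{i=1}^k\Big|\sum_{j\equiv i\ (\mathrm{mod}\ k)}\beta_j\Big|.$$
So lags that are nearly collinear are penalised through their sum. The nuclear norm extends this to lags that do not fall into disjoint groups.

**Assumption (A):** For some $H\ge1$, the following hold.

(A1) The errors are martingale differences for a filtration $(\mathcal F_t)$, with $\sigma_t^2=E(\varepsilon_t^2\mid\mathcal F_{t-1})\ge1$ and $E\varepsilon_t^4\le H$.

(A2) There is a factorisation into complex polynomials
$$a(z)=a_0(z)\Big(1-\sum_{j\ge1}\alpha_jz^j\Big)\prod_{i=1}^d(1-\rho_iz^{k_i}),$$
where $\sum_j|\alpha_j|\le1$, $|\rho_i|\le1$, $k_i\ge1$, and $H^{-1}\le|a_0(z)|\le H$ for $|z|\le1$.

(A3) Either $n_0\le\ell n$, or $\sum_{k>\ell n}|\psi_k|\le n^{-2}$.

(A4) $\max(2p,\sqrt n)\le m\le n/(H\log n)^5$.

Assumption (A1) specifies no volatility model. After rescaling, it holds for every stationary GARCH process with a positive intercept and a finite fourth moment. The exponential tails assumed in [12] are not needed.

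The factors in (A2) are unknown. They allow repeated unit roots, cyclical roots at arbitrary frequencies, and seasonal roots whose periods grow with $n$.

Assumption (A3) permits a start from rest, with or without a burn-in. For large $n$ it also permits $n_0=\infty$ whenever $\sum_j|\phi_j|\le1-p/n$, since the tail sum is then at most $ne^{-\ell}$.

**Theorem 2.1.** *There are constants $C_0$, $C$ and $n_1$, depending only on $d$, with the following property. Let $n\ge n_1$, let Assumption (A) hold, and take $\lambda=\ell^{C_0}/\sqrt n$. Then, with probability at least $1-C\ell^{-1/2}$:*

*(1) (oracle inequality)*
$$\|\hat\phi-\phi\|_n\le\min_{\beta\in\mathbb R^p}\Big\{\|\beta-\phi\|_n+\ell^{C}\sqrt{\frac{1+\|\beta\|_0}{n}}\Big\}.$$

*(2) (estimation and forecasting) If $E^*$ is expectation over an independent copy $Y^*$ of the process, then*
$$\|\hat\phi-\phi\|_2^2+\max_{m<t\le n}E^*|(\hat\phi-\phi)(B)Y_t^*|^2\le\ell^C\|\hat\phi-\phi\|_n^2 .$$

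*(3) (computation) The penalty has at most $C(\log n)^{d+1}$ blocks, and $\hat\phi$ can be computed in $n^C$ arithmetic operations.*

For fixed $H$, take $m=\lfloor n/(\log n)^6\rfloor$. Then, for all $p\le m/2$, the three squared errors are at most
$$(1+s)(\log n)^C/n$$
with probability tending to one. The algorithm does not use $s$. If the non-zero coefficients exceed twice the square root of this bound in modulus, thresholding $\hat\phi$ at that square root is sign consistent.

Only the logarithmic factor can be improved when $s\le\sqrt n$. Indeed, for Gaussian errors and $n_0=0$, Assouad's lemma applied to $\phi_j=\pm1/(8\sqrt n)$, $j\le s$, forces a squared Euclidean error of order $s/n$. Inequality (4.8) below transfers this to prediction, up to logarithms.

We have not optimised the power of the logarithm, and make no claim for small samples. Errors with infinite fourth moment and stable polynomials outside (A2) are not covered.

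## 3. COMPARISON WITH THE ADAPTIVE ELASTIC NET

Each step of the algorithm in [12] computes a minimiser $\hat\beta(\lambda,\gamma,w)$ of

$$\sum_{t=m+1}^nw_t^2\big(Y_t-\beta(B)Y_t\big)^2+\lambda\sum_{j=1}^pv_j|\beta_j|+\gamma\sum_{j=1}^pu_j\beta_j^2 . \tag{3.1}$$

As in the simulations of [12], let $v_j=|\tilde\beta_j|^{-\tau_1}$ and $u_j=|\tilde\beta_j|^{-\tau_2}$, where $\tilde\beta$ is the least squares estimator.

**Theorem 3.1.** *Fix $\tau_1,\tau_2\ge0$ and put $\tau=\max(1+\tau_1,\tau_2)$. Suppose that $p\to\infty$, $p^2/n\to0$ and $p\le m\le n/2$. Let $Y$ be the stationary solution of*
$$Y_t=(1-2h)Y_{t-1}-hY_{t-2}+\varepsilon_t,\qquad h=p^{1/(2+2\tau)}/\sqrt n, \tag{3.2}$$
*with independent standard normal errors. For every $\eta>0$ there is $c>0$ such that*
$$\liminf_{n\to\infty}P\Big(\inf_{\lambda,\gamma,w}\|\hat\beta(\lambda,\gamma,w)-\phi\|_n^2\ge c\,\frac{p^{1/(1+\tau)}}{n}\Big)\ge1-\eta .$$
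*The infimum is over all $\lambda,\gamma\ge0$ and all weights with $\max_t|w_t^2-1|\le n^{-1/2}\log p$.*

The infimum is inside the probability, so it covers every data-driven choice of $\lambda$ and $\gamma$. It covers the ideal weights $w_t=1$ and any estimated weights of the stated accuracy. The bound is $\sqrt p/n$ for the ordinary Lasso and elastic net, and $p^{1/3}/n$ when $\tau_1=\tau_2=1$.

Model (3.2) has $s=2$ and $\sum_j|\phi_j|=1-h$. For large $n$ it satisfies Assumption (A) with $d=0$, $H=3$ and $m=\lfloor n/(\log n)^6\rfloor$. Spectral grouping therefore has error at most $(\log n)^C/n$ in the same model. When $p$ is a power of $n$, it improves on every tuning of (3.1) by a power of $n$.

## APPENDIX

**Proof of Theorem 2.1:** All constants depend only on $d$, and $n$ is large. Write $x\lesssim y$ if $x\le\ell^Cy$. By (A4), $(H\log n)^5\le\ell\le\sqrt n$, so this notation absorbs constants and fixed powers of $H$ and $\log n$.

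### (I) Martingale bounds

Let $I=\{t\in\mathbb Z:-\min(n_0,\ell n)<t\le n\}$, and put
$$\zeta_t^2=\varepsilon_t^2+\sigma_t^2,\qquad R_t=Y_t-\sum_{v\in I,\,v\le t}\psi_{t-v}\varepsilon_v .$$
Let $\mathcal E$ be the event that
$$\sum_{t=1}^n\zeta_t^4\le Hn\sqrt\ell,\qquad\sum_{t\in I}\zeta_t^4\le\ell^2n,\qquad\sum_{n/2<t\le n}\varepsilon_t^2\ge\frac n4,\qquad\sum_{t=1}^n|R_t|\le1 .$$
We have $E\zeta_t^4\le4H$, and $E|R_t|\le Hn^{-2}$ for $1\le t\le n$ by (A3). The variables $\varepsilon_t^2-\sigma_t^2$ are martingale differences with variance at most $H$. The inequalities of Markov and Chebyshev give $P(\mathcal E^c)\le C\ell^{-1/2}$.

Say that a bound holds *typically* if, for each fixed $K$, its constants can be chosen so that it fails on a subset of $\mathcal E$ of probability at most $n^{-K}$. We shall use at most $n^C$ such bounds, so all may be assumed to hold together.

For real predictable $x_t$ and constants $y,v>0$,
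$$P\Big(\Big|\sum_Ix_t\varepsilon_t\Big|\ge y,\ \sum_Ix_t^2\zeta_t^2\le v\Big)\le2e^{-y^2/(2v)} . \tag{4.1}$$
This inequality is from [3]. It holds because $e^{u-u^2/2}\le1+u+u^2/2$ makes $\exp\sum_t(\theta x_t\varepsilon_t-\theta^2x_t^2\zeta_t^2/2)$ a supermartingale.

On $\mathcal E$ we have $1\le\zeta_t^2\le n$ for $t\in I$. For deterministic complex $x_t$, the sum $\sum|x_t|^2\zeta_t^2$ therefore lies in one of $O(\log n)$ dyadic ranges. Applying (4.1) in each range to the real and imaginary parts, we find that typically
$$\Big|\sum_Ix_t\varepsilon_t\Big|^2\le C\log n\sum_I|x_t|^2\zeta_t^2 . \tag{4.2}$$

By Bernstein's derivative inequality, the supremum of a trigonometric polynomial of degree $O(n^{3/2})$ is at most twice its maximum on $n^2$ equally spaced points. Hence typically, for all intervals $J\subset I$,
$$\sup_\theta\Big|\sum_{t\in J}\varepsilon_te^{it\theta}\Big|^2\le C\log n\sum_{t\in J}\zeta_t^2 . \tag{4.3}$$

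We next show that typically, for all complex polynomials $u$ of degree at most $2m$,
$$\sum_{n/2<t\le n}|u(B)\varepsilon_t|^2\ge\frac n8\|u\|_2^2 . \tag{4.4}$$
Put $e_t=\varepsilon_t1\{n/2<t\le n\}$ and $x_t(\theta)=\sum_{k=1}^{2m}e_{t-k}\cos k\theta$. Since $|u(e^{i\theta})|^2$ has degree at most $2m$, Parseval's identity gives
$$\sum_{t\in\mathbb Z}|u(B)e_t|^2=\int_{-\pi}^{\pi}|u(e^{i\theta})|^2\Big\{\sum_te_t^2+2\sum_te_tx_t(\theta)\Big\}\frac{d\theta}{2\pi}.$$
By (4.3) and the Cauchy–Schwarz inequality,
$$\sum_{n/2<t\le n}\zeta_t^2x_t(\theta)^2\le Cm\log n\sum_{t=1}^n\zeta_t^4\le Cn^2H\ell^{-1/2}\log n .$$
Thus (4.1) and the same grid give $\sup_\theta|\sum_te_tx_t(\theta)|\le Cn\delta_n$, where
$$\delta_n=H^{1/2}\ell^{-1/4}\log n\le(\log n)^{-1/4}.$$

The terms $u(B)e_t$ with $t\le n/2+2m$ involve only one interval of at most $2m$ errors. The same is true of those with $t>n$. By (4.3), their total contribution is at most
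$$C\|u\|_2^2\log n\,(mHn\sqrt\ell)^{1/2}=Cn\delta_n\|u\|_2^2 .$$
For the remaining $t$ we have $u(B)e_t=u(B)\varepsilon_t$. Since $\sum e_t^2\ge n/4$, this proves (4.4).

### (II) Comparison with a weighted Fourier norm

Let $\mathcal Q$ be the class of polynomials $q=1-\sum_{j\ge1}\pi_jz^j$ with $\sum|\pi_j|\le1$. Then $b=a/a_0$ is a product of $d+1$ members of $\mathcal Q$, and has degree at most $p$. Put
$$M=m/(\log n)^2,\qquad r=e^{-1/M},\qquad q_r(z)=q(rz),\qquad b_r(z)=b(rz).$$
On the unit circle,
$$|q-q_r|\le\sum|\pi_j|(1-r^j)\le1-\sum|\pi_j|r^j\le|q_r|.$$
Consequently
$$|q|\le2|q_r|,\qquad 1/n\le1-r\le|q_r|\le2 . \tag{4.5}$$

For $F:\mathbb Z_n\to\mathbb C$, define
$$f(x)=|b_r[x]|^{-2},\qquad\|F\|_f^2=\frac1n\sum_xf(x)|F(x)|^2 .$$
Both are deterministic. We regard $\mathcal P$ as a space of functions on $\mathbb Z_n$.

Let $c$ be the Taylor polynomial of $1/b_r$ of degree $m$. By induction, the coefficients of $1/q$ have modulus at most one. So the $k$th coefficient of $1/b_r$ has modulus at most $(k+1)^dr^k$. As $r^m=e^{-(\log n)^2}$, it follows that $|cb_r-1|\le1/2$ on the unit circle. For $\beta\in\mathcal P$, the degree of $c\beta$ is less than $n$. The discrete and continuous Parseval identities now show that
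$$\|\beta\|_f,\quad\|c\beta\|_2,\quad\|\beta/b_r\|_2\quad\text{agree up to constant factors.} \tag{4.6}$$

Let $\xi,\xi_1,\xi_2,\ldots$ be independent, equal to $j$ with probability $|\pi_j|$ and to $\infty$ with the remaining probability. We have
$$q_r/q=1+q^{-1}\sum\pi_j(1-r^j)z^j,\qquad 1-r^j\le j/M .$$
Hence the coefficients of $q_r/q$ up to degree $N$ have absolute sum at most
$$1+\frac1M\,E\sum_{i:\ \xi_1+\cdots+\xi_i\le N}\xi_i\le1+\frac NM .$$

Take $N=\lceil2\ell n\rceil$, so that $N/M\lesssim1$. Given $\beta\in\mathcal P$, let $u$ be the Taylor polynomial of degree $N$ of $\beta/a=(b_r/b)\cdot\beta/(a_0b_r)$. Young's inequality gives $\|u\|_2\le H(1+N/M)^{d+1}\|\beta/b_r\|_2$. Thus, for $m<t\le n$,
$$\beta(B)Y_t=\sum_{v\in I,\,v<t}u_{t-v}\varepsilon_v+\beta(B)R_t,\qquad\|u\|_2\lesssim\|\beta\|_f . \tag{4.7}$$

We claim that, simultaneously for all $\beta\in\mathcal P$,
$$\|\beta\|_2\lesssim\|\beta\|_f\lesssim\|\beta\|_n\lesssim\|\beta\|_f . \tag{4.8}$$
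The first inequality follows from (4.5). The last follows from (4.7), (4.3) with $J=I$, and $|\beta(B)R_t|\le\|\beta\|_2$ on $\mathcal E$.

For the middle inequality, note that $ac$ has degree at most $2m$, and that $|ac|\le2^{d+2}H$ on the unit circle by (4.5). For $n/2<t\le n$,
$$(ac)(B)\,\beta(B)Y_t=(c\beta)(B)\varepsilon_t .$$
The left side uses $\beta(B)Y_v$ only for $m<v\le n$. Therefore (4.4) yields
$$\frac n8\|c\beta\|_2^2\le(2^{d+2}H)^2\,n\|\beta\|_n^2 ,$$
and (4.6) completes the proof of (4.8).

It follows that
$$f(x)\lesssim\hat f(x)\lesssim f(x),\qquad x\in\mathbb Z_n . \tag{4.9}$$
Indeed, if $\beta[x]=1$, then
$$f(x)/4\le|(c\beta)[x]|^2\le2m\|c\beta\|_2^2\lesssim m\|\beta\|_n^2 .$$
In the other direction, the polynomial
$$\beta(z)=\frac{b_r(z)}{(m-p)\,b_r[x]}\sum_{j=1}^{m-p}\big(ze^{-2\pi ix/n}\big)^j$$
belongs to $\mathcal P$ and satisfies $\beta[x]=1$ and $\|\beta\|_f^2=f(x)/(m-p)\le2f(x)/m$.

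By (4.5) and (4.9), there are at most $C\log n$ levels. Each partition therefore has at most $C(\log n)^{d+1}$ blocks.

Finally, define the linear functional
$$g(\beta)=\frac1n\sum_{t=m+1}^n\varepsilon_t\,\beta(B)Y_t .$$
Fix a deterministic $\beta\in\mathcal P$, and apply (4.2) to the sum in (4.7) for every $t$. By the Cauchy–Schwarz inequality, typically
$$\sum_{t=m+1}^n\zeta_t^2|\beta(B)Y_t|^2\lesssim(\|u\|_2^2+\|\beta\|_2^2)\sum_I\zeta_t^4\lesssim n\|\beta\|_f^2 .$$
Since $\beta(B)Y_t$ is predictable, (4.1) shows that, for each deterministic $\beta\in\mathcal P$, typically
$$|g(\beta)|\lesssim n^{-1/2}\|\beta\|_f . \tag{4.10}$$

### (III) The additive structure of the level sets

Let $q\in\mathcal Q$, $L=2j+1$ and $x=x_1+\cdots+x_{j+1}-x_{j+2}-\cdots-x_L$. We show that
$$|q[x]|\le L^2\max_i|q[x_i]| . \tag{4.11}$$
The constant depends neither on the degree of $q$ nor on its number of terms.

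For $|w_i|\le1$, telescoping and the inequality $|1-w_i|^2\le2\operatorname{Re}(1-w_i)$ give
$$\Big|1-\prod_{i=1}^Lw_i-\sum_{i=1}^L(1-w_i)\Big|\le\sum_{i<i'}|1-w_i||1-w_{i'}|\le(L-1)\sum_{i=1}^L\operatorname{Re}(1-w_i).$$
With $\xi$ as in (II), let $W(y)=(\pi_\xi/|\pi_\xi|)e^{2\pi i\xi y/n}$, and let $W(y)=0$ if $\xi=\infty$. Then $q[y]=E(1-W(y))$.

Take $w_i=W(x_i)$ for $i\le j+1$ and $w_i=\overline{W(x_i)}$ otherwise. Their product is $W(x)$. Taking expectations gives $|q[x]|\le L\sum_i|q[x_i]|$, which implies (4.11).

Now consider the partition whose $k_i$ are those of (A2) and whose $\omega_i$ is a nearest integer to $-n\arg(\rho_i)/(2\pi)$, with $\arg0=0$. For $0\le\rho\le1$ and $|\theta|\le\pi$, the quantity $|1-\rho e^{i\theta}|$ is within absolute constant factors of $1-\rho+|\theta|$. Since $1-|\rho_i|r^{k_i}\ge1/n$, the modulus at $x$ of the $i$th binomial factor of $b_r$ is within constant factors of
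$$1-|\rho_i|r^{k_i}+\frac{1+|k_ix-\omega_i|}{n}.$$
It therefore varies by at most a constant factor on each cell.

In step 3, minimality of $j$ gives $2^j\le|jA|\le n$. So each $x\in U-V$ is an alternating sum of at most $2\log_2n+1$ elements of $A$. Choose $x_0\in A$ to maximise the modulus of the remaining factor $1-\sum_j\alpha_jr^jz^j$ of $b_r$. Applying (4.11) to each factor gives $|b_r[x]|\lesssim|b_r[x_0]|$. By (4.9),
$$\nu\le\hat f(x_0)\lesssim\hat f(x).$$

Thus $\kappa\lesssim1$ for this partition, and hence for the partition retained in step 4. Each difference $x-y$ occurs at most $|V|$ times in $U\times V$. Every retained block therefore satisfies, for all $\beta\in\mathcal P$,
$$\frac{\nu}{n|V|}\|T(\beta)\|_F^2\le\frac\nu n\sum_{x\in U-V}|\beta[x]|^2\le\frac\kappa n\sum_x\hat f(x)|\beta[x]|^2\lesssim\|\beta\|_n^2 . \tag{4.12}$$

### (IV) The penalty dominates the noise

We prove that, simultaneously for all $\beta\in\mathcal P$,
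$$|g(\beta)|\lesssim n^{-1/2}\,\Omega(\beta). \tag{4.13}$$
The blocks depend on the data, so we work with deterministic subsets of them.

Let $\Pi$ be the orthogonal projection onto $\mathcal P$ for the norm $\|\cdot\|_f$. Define $G:\mathbb Z_n\to\mathbb C$ by requiring $g(\Pi F)=\sum_xG(x)F(x)$ for all $F$. Consider all non-empty sets
$$D=\{x\in Q:2^k\le f(x)<2^{k+1}\},$$
where $Q$ is a cell of any partition in step 2. There are at most $n^C$ such sets, and they are deterministic. Apply (4.10) to the projections of the functions $1_D(x)e^{2\pi ijx/n}$. Since $\Pi$ is a contraction, for all these $D$ we obtain
$$\max_{j\in\mathbb Z_n}\Big|\sum_{x\in D}G(x)e^{2\pi ijx/n}\Big|\lesssim n^{-1/2}\sqrt{2^k|D|/n}. \tag{4.14}$$
The left side is the operator norm of the circulant matrix $\big((G1_D)(x-y)\big)_{x,y\in\mathbb Z_n}$. It bounds the operator norm of every submatrix.

Let $D\subset Q$ come from the retained partition, and let $\nu$ be the largest power of two not exceeding $\min_D\hat f$. Then $(Q,\nu)$ is a block, $D\subset A$, and $2^k\lesssim\nu$ by (4.9). Moreover,
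$$D+V\subset U,\qquad|D|\le|U|\le2|V|.$$
The inclusion shows that each element of $D$ occurs exactly $|V|$ times as a difference $x-y$ with $(x,y)\in U\times V$. By (4.14) and the duality of the operator and nuclear norms,
$$\Big|\sum_{x\in D}G(x)\beta[x]\Big|=\frac1{|V|}\Big|\sum_{x\in U,\,y\in V}(G1_D)(x-y)\,\beta[x-y]\Big|\lesssim n^{-1/2}\sqrt{\frac{\nu}{n|V|}}\,\|T(\beta)\|_* .$$
The sets $D$ from the retained partition are disjoint, cover $\mathbb Z_n$, and number at most $C(\log n)^{d+1}$. Summing over them proves (4.13).

### (V) The oracle inequality

By (4.13), we can choose $C_0$ so that $2|g|\le\lambda\Omega$ on $\mathcal P$. Fix $\beta\in\mathbb R^p$ and put $\Delta=\hat\phi-\beta$. Comparing the values of (2.2) at $\hat\phi$ and $\beta$ gives
$$\|\hat\phi-\phi\|_n^2\le\|\beta-\phi\|_n^2+\lambda\{\Omega(\Delta)+\Omega(\beta)-\Omega(\beta+\Delta)\}+\lambda^2 . \tag{4.15}$$

In each block, $T(z^j)$ has rank one, so $T(\beta)$ has rank at most $\|\beta\|_0$. Write $T(\Delta)=E_1+E_2$, where $E_2$ is obtained by projecting on the orthogonal complements of the column and row spaces of $T(\beta)$. Then
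$$\operatorname{rank}E_1\le2\|\beta\|_0,\qquad\|E_1\|_F\le\|T(\Delta)\|_F,\qquad\|T(\beta)+E_2\|_*=\|T(\beta)\|_*+\|E_2\|_* .$$
The triangle inequality gives
$$\|T(\Delta)\|_*+\|T(\beta)\|_*-\|T(\beta+\Delta)\|_*\le2\|E_1\|_*\le2\sqrt{2\|\beta\|_0}\,\|T(\Delta)\|_F .$$

Sum over the blocks and use (4.12). With $x=\|\hat\phi-\phi\|_n$ and $y=\|\beta-\phi\|_n$, inequality (4.15) becomes
$$x^2-y^2\le\ell^C\lambda\sqrt{\|\beta\|_0}\,(x+y)+\lambda^2 .$$
Hence $x\le y+\ell^C\lambda\sqrt{\|\beta\|_0}+\lambda$, which proves part (1).

The Euclidean bound in part (2) follows from (4.8). For the forecast bound, apply (4.7) to $Y^*$. Orthogonality of martingale differences and (A3) give $E^*|\beta(B)Y^*_t|^2\lesssim\|\beta\|_f^2$ for every $\beta\in\mathcal P$. Take $\beta=\hat\phi-\phi$ and use (4.8).

The blocks were counted in (II). Step 1 requires the inversion of one $m\times m$ Gram matrix, and steps 2–4 examine $n^{2d}$ partitions at polynomial cost each. Since $\|\phi\|_2\le2^{d+1}H$, parts (1) and (2) place the minimiser of (2.2) in a ball of radius $n^C$. On that ball the criterion is convex, with Lipschitz constant at most $n^C$ by (4.5), (4.8), (4.12) and (4.13). Its values and subgradients are obtained from singular value decompositions of matrices of order at most $n$. The ellipsoid method therefore reaches accuracy $\lambda^2\ge1/n$ in polynomial time. This proves part (3). $\square$

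**Proof of Theorem 3.1:** Put $\Lambda=h\sqrt n=p^{1/(2+2\tau)}$ and $T=n-m$. Let $X$ be the $T\times p$ lag matrix with columns $X_j$, let $\varepsilon$ be the error vector, and let $\Gamma=E(X'X)/T$. On the unit circle,
$$h\le|a|\le2,\qquad|a-(1-z)|\le3h,\qquad|1-z|\le4|a| . \tag{4.16}$$
In particular, $\lambda_{\min}(\Gamma)\ge1/4$ and $\operatorname{Var}(Y_t-Y_{t-1})\le16$. Since $1/(\Gamma^{-1})_{jj}$ is the residual variance of lag $j$ given the other lags, $1/16\le(\Gamma^{-1})_{jj}\le4$.

### (I) The least squares estimator

An orthonormal basis of the span of $Y_{t-1},\ldots,Y_{t-p}$ consists of $\varepsilon_{t-1},\ldots,\varepsilon_{t-p+2}$ and the normalised variables $Y_{t-p+1}\pm Y_{t-p}$. By (4.16), the transfer function $(1+z)/a$ is bounded by $2/h$, and its squared $L^2$ norm is at least a constant times $1/h$. The function $(1-z)/a$ is bounded by 4 and has norm at least one. So the squared moduli of the transfer functions of this basis sum to at most $S=p+C/h$.

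Let $\hat G=\Gamma^{-1/2}X'X\Gamma^{-1/2}/T$, and let $e$ be a deterministic unit vector. Expand $E\|(\hat G-I)e\|_2^2$ in this basis by the Gaussian fourth-moment formula. The products of autocovariances contribute at most $S/T$, because the sum of the $T\times T$ autocovariance matrices of the basis has norm at most $S$. The products of cross-covariances contribute at most $S/T$, by the Cauchy–Schwarz inequality and Parseval's identity. Thus, uniformly in $e$,
$$E\|(\hat G-I)e\|_2^2\le2S/T=o(1/p). \tag{4.17}$$
Summing over a basis gives $\|\hat G-I\|_F\to0$ in probability.

Put $\tilde g=\Gamma^{-1/2}X'\varepsilon/\sqrt T$, so that $E\|\tilde g\|_2^2=p$. The martingale sum $e'\tilde g$ has predictable variation $e'\hat Ge$, which tends to one in probability. The fourth moments of its increments sum to $9/T$. The martingale central limit theorem [8, Corollary 3.1] shows that it is asymptotically standard normal, for every sequence of unit vectors $e$.

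By (4.17), also $e'\hat G^{-1}\tilde g-e'\tilde g\to0$ in probability. Since $\sqrt T(\tilde\beta-\phi)=\Gamma^{-1/2}\hat G^{-1}\tilde g$, the standardised coordinates of $\tilde\beta-\phi$ are asymptotically standard normal, uniformly in the index. As $\Lambda\to\infty$, with probability tending to one,
$$\tfrac12I\preceq\hat G\preceq2I,\quad\tilde\beta_1\neq0,\quad0<|\tilde\beta_2|\le2h,\quad\|\varepsilon\|_2\le2\sqrt n,\quad|(X_1-X_2)'\varepsilon|\le\Lambda\sqrt n . \tag{4.18}$$

### (II) Many noise directions

For a constant $K\ge1$ chosen below, put
$$L=\lceil K\Lambda^{2\tau}\rceil=\lceil Kp/\Lambda^2\rceil,\qquad N=\lfloor(p/L-1)/2\rfloor,\qquad Z_i=X_{2iL}-X_{(2i+1)L}\quad(1\le i\le N).$$
For large $n$ we have $L\ge2$, $Lh\le1$ and $N\ge\Lambda^2/(6K)$. All the lags in these pairs have true coefficient zero.

The $Z_i$ are sums of $L$ first differences over disjoint ranges of lags. By (4.16) and (4.18),
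$$\Big\|\sum_ix_iZ_i\Big\|_2^2\le32nL\|x\|_2^2\quad\text{for all }x,\qquad\|X_1-X_2\|_2^2\le32n . \tag{4.19}$$
Integrating $|1-z^L|^2/|a|^2$ over $1/L\le\arg z\le2/L$ shows that $\operatorname{Var}(Y_t-Y_{t-L})$ is at least an absolute constant times $L$.

Call $i$ *good* if
$$|Z_i'\varepsilon|\ge\delta\sqrt{nL}\qquad\text{and}\qquad\min\big(|\tilde\beta_{2iL}|,|\tilde\beta_{(2i+1)L}|\big)\ge\delta/\sqrt n .$$
By (I), there is $\delta\in(0,1)$, depending only on $\eta$, such that each $i$ fails to be good with probability at most $\eta/2$ for large $n$. By Markov's inequality, the number $N'$ of good indices satisfies
$$N'\ge N/2\ge\Lambda^2/(12K) \tag{4.20}$$
with probability at least $1-\eta$. From now on assume (4.18) and (4.20).

### (III) The optimality conditions

Suppose that some admissible $(\lambda,\gamma,w)$ gives an error $\Delta=\hat\beta-\phi$ with $\|X\Delta\|_2\le c_1\Lambda$, where $0<c_1\le1/8$ is fixed. Then $\|\Delta\|_2\le4c_1h$, so $\hat\beta_1>0$ and $\hat\beta_2\le-h/2$.

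Let $W=\operatorname{diag}(w)$, and write $W^2(\varepsilon-X\Delta)=\varepsilon+\varrho$. For large $n$,
$$\|\varrho\|_2\le2\log p+2c_1\Lambda\le3c_1\Lambda .$$
The Karush–Kuhn–Tucker conditions for (3.1) are
$$X_j'(\varepsilon+\varrho)=\tfrac12\lambda v_js_j+\gamma u_j\hat\beta_j, \tag{4.21}$$
where $|s_j|\le1$, and $s_j=\operatorname{sign}\hat\beta_j$ if $\hat\beta_j\ne0$. Subtracting the equation for $j=2$ from that for $j=1$, and using (4.18) and (4.19), we get
$$\lambda v_2+\gamma u_2h\le C\Lambda\sqrt n .$$
Since $|\tilde\beta_2|\le2h$, each lag $j$ in a good pair satisfies
$$\lambda v_j\le C\Lambda\sqrt n\,(2\Lambda/\delta)^{\tau_1}\le C_1\Lambda^\tau\sqrt n,\qquad\gamma u_j\le Cn\,(2\Lambda/\delta)^{\tau_2}\le C_1\Lambda^\tau n,$$
where $C_1\ge1$ depends only on $\delta$ and $\tau$.

Subtract the two equations (4.21) in each good pair, and take the Euclidean norm over these pairs. By (4.19),
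$$\delta\sqrt{nLN'}\le\sqrt{32nL}\,\|\varrho\|_2+C_1\Lambda^\tau\sqrt{nN'}+\sqrt2\,C_1\Lambda^\tau n\|\Delta\|_2 .$$
Dividing by $\sqrt{nL}$ gives
$$\delta\sqrt{N'}\le18c_1\Lambda+C_1K^{-1/2}\big(\sqrt{N'}+6c_1\Lambda\big).$$
Take $K=(2C_1/\delta)^2$. Then $\delta\sqrt{N'}\le42c_1\Lambda$, which contradicts (4.20) when $c_1<\delta/(42\sqrt{12K})$.

For such $c_1$, every admissible $(\lambda,\gamma,w)$ therefore satisfies
$$\|\hat\beta-\phi\|_n^2\ge c_1^2\Lambda^2/n=c_1^2\,p^{1/(1+\tau)}/n. \qquad\square$$
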